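\documentclass[letterpaper,11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools,bm}
\usepackage[round]{natbib}
\usepackage[mathscr]{euscript}
\usepackage{hyperref}

\newcommand{\ten}[1]{\boldsymbol{\mathscr{#1}}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\vct}[1]{\boldsymbol{#1}}
\newcommand{\bi}{\vct{i}}
\newcommand{\bx}{\vct{x}}
\newcommand{\ba}{\vct{a}}
\newcommand{\bg}{\vct{g}}
\newcommand{\bone}{\vct{1}}
\newcommand{\btheta}{\vct{\theta}}
\newcommand{\FIM}{\mathcal I}
\DeclareMathOperator{\vecc}{vec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Fisher Information of the Poisson Canonical Polyadic Tensor Model: A Short Proof by Marginal Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
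\maketitle

\begin{abstract}
We give a short proof of the formulas of Llosa-Vite, Dunlavy, Lehoucq, L\'opez and Prasadan for the observed and expected Fisher information of the Poisson canonical polyadic (PCP) tensor model, for every order, rank and size. An entry of either matrix, multiplied by the two parameters that index it, is a marginal sum of a tensor built from the rank one terms of the model. A single use of the product rule proves this for all entries at once, and the block formulas follow by cancelling two factors. No latent variables or matrix calculus are needed. The same identity shortens the proof of the rank one identifiability theorem to a few lines.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper simplifies the proof of the main theorem of \citet[Theorem~3]{llosa25}, which gives the Fisher information of the Poisson canonical polyadic (PCP) model in closed form. We first recall the model.

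Fix $P\ge2$, $R\ge1$, and factor matrices $\mat{A}_p\in\mathbb R^{N_p\times R}$, $p=1,\dots,P$, with strictly positive entries. Under the PCP model, a tensor $\ten{X}$ of size $N_1\times\dots\times N_P$ has independent entries
\begin{subequations}\label{eq:model}
\begin{equation}
x_{\bi}\sim\mathrm{Poisson}(m_{\bi}),\qquad
m_{\bi}=\sum_{r=1}^R t_{r,\bi},\qquad
t_{r,\bi}=\prod_{p=1}^P\mat{A}_p(i_p,r),
\end{equation}
indexed by the cells $\bi=(i_1,\dots,i_P)$. The means $m_{\bi}$ form the tensor $\ten{M}$. With data $\bx=\vecc(\ten{X})$ and parameter vector $\btheta=[\vecc(\mat{A}_1)^\top\cdots\vecc(\mat{A}_P)^\top]^\top$, the loglikelihood is
\begin{equation}
\ell(\bx|\btheta)=\sum_{\bi}\ell_{\bi},\qquad
\ell_{\bi}=x_{\bi}\log m_{\bi}-m_{\bi}-\log(x_{\bi}!).
\end{equation}
\end{subequations}
The observed and expected Fisher information matrices are
\[
\FIM_{obs}(\btheta,\bx)=-\nabla^2_{\btheta}\,\ell(\bx|\btheta),
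\qquad
\FIM(\btheta)=\mathbb E\big[\FIM_{obs}(\btheta,\bx)\big].
\]

The derivative of $m_{\bi}$ in an entry $\alpha$ of $\mat{A}_k$ is usually written as a product over the modes other than $k$. Each pair of modes then has its own second derivative. We keep the whole product and write the derivative as $t_{r,\bi}/\alpha$. The denominator is common to all contributing cells, so it comes out of the sum. The modes are then needed only to say which cells are summed and whether one residual term is present.

Earlier work and notation close this section. Section~\ref{sec:general} contains the whole proof of the main theorem, in Lemma~\ref{lem:entry} and Theorem~\ref{thm:main}, followed by a consequence for the rank of $\FIM(\btheta)$. Section~\ref{sec:rank1} treats $R=1$, and Section~\ref{sec:discussion} concludes.

\subsection{Related work and contributions}\label{sec:related}

The model \eqref{eq:model} was studied by \citet{chi12}. Theorems~\ref{thm:main} and~\ref{thm:rank1} below are due to \citet{llosa25}, and \citet{lopez25} use their information matrices to study Cram\'er--Rao bounds. The original proof of Theorem~\ref{thm:main} introduces a latent tensor of order $P+1$, finds its conditional law, and puts the expected complete loglikelihood in matrix form. It computes two different second derivatives of that function, using Kronecker, Khatri--Rao and commutation identities, and combines them by the theorem of \citet{oakes99}. Our proof uses none of these steps.

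Direct differentiation of canonical polyadic (CP) objectives is well established in optimization. For least squares, \citet{phan13} give the Gauss--Newton blocks, and \citet{tuller26} derive the exact Hessian for $P=3$ from a permuted Kronecker form of the Jacobian and three residual blocks. For the Poisson loss, \citet{hansen15} use the Hessian within one factor matrix. For a general elementwise loss, \citet{hong20} give the gradient and \citet{vandecappelle20} give a generalized Gauss--Newton matrix, which corresponds to the term $\mat{D}$ below.

The closest work, and the simplest earlier route that we know, is that of \citet[Section~2.5]{singh19}. They give the exact Hessian entrywise for $P=3$ and any elementwise loss. For the Poisson loss this is the observed information of a three-way PCP model, and their method extends to other $P$. They write a separate expression for each block in the first block row and leave the other rows to analogy. Our proof also rests on the chain rule, so the saving over theirs is smaller than the saving over the original proof, and it lies in how the calculation is arranged. We differentiate one scalar expression in which neither the order of the tensor nor a product over modes appears. That calculation covers every block, diagonal or not, for every $P$. Cases enter only when we translate the result into the block notation of the theorem.

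The ingredients are classical. Writing the derivative of a monomial as a quotient is familiar from multiplicative updates \citep{baum67}. The formula $\sum_{\bi}\nabla m_{\bi}\nabla m_{\bi}^\top/m_{\bi}$ for the expected information of independent Poisson counts is standard. The PCP model is also a Poisson version of the latent class model, where the study of local identifiability through information matrices and Jacobians goes back to \citet{mchugh56} and \citet{goodman74}.

\subsection{Notation}\label{sec:notation}

We keep the notation of \citet{llosa25}. The $r$th column of $\mat{A}_p$ is $\ba_{p,r}$, and $\bone_n$ is the vector of $n$ ones. Elementwise products, quotients and powers are written $*$, $\oslash$ and $\ten{M}^{*j}$. Contracting a tensor $\ten{Y}$ with vectors $\vct{b}_q\in\mathbb R^{N_q}$ in all modes but one, or all but two, gives the vector and the matrix with entries
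\begin{equation}\label{eq:contract}
\begin{aligned}
\big[\ten{Y}\bar\times_{q\ne k}(\vct{b}_q)\big](u)
&=\sum_{\bi:\ i_k=u}y_{\bi}\prod_{q\ne k}\vct{b}_q(i_q),\\
\big[\ten{Y}\bar\times_{q\ne k,l}(\vct{b}_q)\big](u,v)
&=\sum_{\bi:\ i_k=u,\ i_l=v}y_{\bi}\prod_{q\ne k,l}\vct{b}_q(i_q)\qquad(k\ne l).
\end{aligned}
\end{equation}
The matrix has size $N_k\times N_l$ whether $k<l$ or $k>l$. We also put $\vct{\lambda}_{-k,l}[r]=\prod_{q\ne k,l}\bone_{N_q}^\top\ba_{q,r}$. Empty products equal one. Thus, for $P=2$, the matrix in \eqref{eq:contract} is the matricization $\mat{Y}_{(k)}$, and $\vct{\lambda}_{-k,l}[r]=1$.

\section{PCP Fisher Information}\label{sec:general}

We find one formula for an arbitrary entry of the information matrices and then read the blocks from it.

\subsection{Marginal sum formulation}

\begin{lemma}\label{lem:entry}
Let $\alpha=\mat{A}_k(u,r)$ and $\beta=\mat{A}_l(v,s)$ be two coordinates of $\btheta$, possibly the same one. Let $S=\{\bi:\ i_k=u,\ i_l=v\}$. Put $\varepsilon=1$ if $k\ne l$ and $r=s$, and $\varepsilon=0$ otherwise. The entries of the information matrices indexed by $\alpha$ and $\beta$ are
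\begin{subequations}\label{eq:entry}
\begin{align}
\FIM_{obs}(\btheta,\bx)_{\alpha,\beta}
&=\frac1{\alpha\beta}\sum_{\bi\in S}
\left[\frac{x_{\bi}}{m_{\bi}^2}\,t_{r,\bi}\,t_{s,\bi}
+\varepsilon\Big(1-\frac{x_{\bi}}{m_{\bi}}\Big)t_{r,\bi}\right],\label{eq:obs}\\
\FIM(\btheta)_{\alpha,\beta}
&=\frac1{\alpha\beta}\sum_{\bi\in S}\frac{t_{r,\bi}\,t_{s,\bi}}{m_{\bi}}.\label{eq:exp}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
Only the terms $\ell_{\bi}$ with $\bi\in S$ involve both $\alpha$ and $\beta$. For such a cell, $\partial_\alpha m_{\bi}=t_{r,\bi}/\alpha$ and $\partial_\beta m_{\bi}=t_{s,\bi}/\beta$. The quotient $t_{r,\bi}/\alpha$ is a product of distinct coordinates, and $\beta$ is one of them exactly when $\varepsilon=1$. The product rule therefore gives
\[
-\partial_\beta\partial_\alpha\ell_{\bi}
=\partial_\beta\left[\Big(1-\frac{x_{\bi}}{m_{\bi}}\Big)\frac{t_{r,\bi}}{\alpha}\right]
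=\frac{x_{\bi}}{m_{\bi}^2}\,\frac{t_{s,\bi}}{\beta}\,\frac{t_{r,\bi}}{\alpha}
+\varepsilon\Big(1-\frac{x_{\bi}}{m_{\bi}}\Big)\frac{t_{r,\bi}}{\alpha\beta}.
\]
Summing over $S$ proves \eqref{eq:obs}, and $\mathbb E(x_{\bi})=m_{\bi}$ gives \eqref{eq:exp}.
\end{proof}

\subsection{Fisher information matrix}

The main theorem is Lemma~\ref{lem:entry} in block notation.

\begin{theorem}[{\citealp[Theorem~3]{llosa25}}]\label{thm:main}
Partition the information matrices of the model \eqref{eq:model} into $P\times P$ blocks indexed by the modes $(k,l)$, and each block into $R\times R$ sub-blocks of size $N_k\times N_l$ indexed by the columns $(r,s)$. Then
\[
\FIM_{obs}(\btheta,\bx)=
\Big\{\big\{\mat{D}_{k,l}^{r,s}(\ten{X}\oslash\ten{M}^{*2})+\mat{F}_{k,l}^{r,s}\big\}_{r,s}\Big\}_{k,l},
\qquad
\FIM(\btheta)=
\Big\{\big\{\mat{D}_{k,l}^{r,s}(\ten{M}^{*-1})\big\}_{r,s}\Big\}_{k,l},
\]
where
\begin{align*}
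\mat{D}_{k,l}^{r,s}(\ten{Y})&=
\begin{cases}
\diag\big(\ten{Y}\bar\times_{q\ne k}(\ba_{q,r}*\ba_{q,s})\big)&k=l,\\[2pt]
(\ba_{k,s}\ba_{l,r}^\top)*\big(\ten{Y}\bar\times_{q\ne k,l}(\ba_{q,r}*\ba_{q,s})\big)&k\ne l,
\end{cases}\\[4pt]
\mat{F}_{k,l}^{r,s}&=
\begin{cases}
\mat{0}&k=l\text{ or }r\ne s,\\[2pt]
\vct{\lambda}_{-k,l}[r]\,\bone_{N_k}\bone_{N_l}^\top
-(\ten{X}\oslash\ten{M})\bar\times_{q\ne k,l}(\ba_{q,r})&k\ne l\text{ and }r=s.
\end{cases}
\end{align*}
\end{theorem}

\begin{proof}
Entry $(u,v)$ of sub-block $(r,s)$ of block $(k,l)$ is given by \eqref{eq:entry}. For $\bi\in S$, cancel $\alpha$ from $t_{r,\bi}$ and $\beta$ from $t_{s,\bi}$:
\[
\frac{t_{r,\bi}\,t_{s,\bi}}{\alpha\beta}
=c\prod_{q\notin\{k,l\}}(\ba_{q,r}*\ba_{q,s})(i_q),
\qquad
c=\begin{cases}1&k=l,\\ \ba_{k,s}(u)\,\ba_{l,r}(v)&k\ne l.\end{cases}
\]
By \eqref{eq:contract}, multiplying by $y_{\bi}$ and summing over $S$ gives entry $(u,v)$ of $\mat{D}_{k,l}^{r,s}(\ten{Y})$; note that $S$ is empty if $k=l$ and $u\ne v$. This accounts for \eqref{eq:exp} and for the first term of \eqref{eq:obs}. If $\varepsilon=1$, then $t_{r,\bi}/(\alpha\beta)=\prod_{q\ne k,l}\ba_{q,r}(i_q)$, whose sum over $S$ is $\vct{\lambda}_{-k,l}[r]$. Hence the second term of \eqref{eq:obs} gives entry $(u,v)$ of $\mat{F}_{k,l}^{r,s}$.
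\end{proof}

The original statement lists $P=2$ separately, and the conventions of Section~\ref{sec:notation} recover those formulas. For $P>2$ it defines the blocks with $k>l$ by transposition, with a misprint in the superscripts. The correct rule is
\[
\mat{D}_{k,l}^{r,s}(\ten{Y})=\mat{D}_{l,k}^{s,r}(\ten{Y})^\top,
\]
as symmetry of the Hessian requires. The printed version, $\mat{D}_{l,k}^{r,s}(\ten{Y})^\top$, would replace $\ba_{k,s}\ba_{l,r}^\top$ by $\ba_{k,r}\ba_{l,s}^\top$. Our statement agrees with the formula for $k\ne l$ in Appendix~C of that paper. The rule for $\mat{F}$ is unaffected, because $\mat{F}_{k,l}^{r,s}$ vanishes for $r\ne s$.

Dividing by $\alpha\beta$ costs no generality. Positive factors are part of the model, and Theorem~\ref{thm:main} extends by continuity to nonnegative factors whenever all $m_{\bi}$ remain positive.

\subsection{Fisher information matrix rank}

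Equation \eqref{eq:exp} suggests measuring changes in $\btheta$ in relative terms. Since $\btheta$ is positive, every vector of the same length is uniquely $\btheta*\bg$, where $\bg=[\vecc(\mat{G}_1)^\top\cdots\vecc(\mat{G}_P)^\top]^\top$ and $\mat{G}_p\in\mathbb R^{N_p\times R}$.

\begin{corollary}\label{cor:square}
For every $\bg$,
\begin{equation}\label{eq:square}
(\btheta*\bg)^\top\FIM(\btheta)\,(\btheta*\bg)
=\sum_{\bi}\frac1{m_{\bi}}\Big(\sum_{r=1}^R t_{r,\bi}\sum_{p=1}^P\mat{G}_p(i_p,r)\Big)^2 .
\end{equation}
In particular, $\FIM(\btheta)$ is positive semidefinite and has the same nullspace and rank as the Jacobian of $\btheta\mapsto\vecc(\ten{M})$.
\end{corollary}

\begin{proof}
Multiply \eqref{eq:exp} by $\alpha\beta\,\mat{G}_k(u,r)\mat{G}_l(v,s)$ and sum over $(k,r,u)$ and $(l,s,v)$. Cell $\bi$ contributes exactly when $u=i_k$ and $v=i_l$, which gives \eqref{eq:square}. The quantity being squared is the derivative of $m_{\bi}$ in the direction $\btheta*\bg$. The last claim follows because the nullspace of a positive semidefinite matrix is the zero set of its quadratic form.
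\end{proof}

This bears on Conjecture~1 of \citet{llosa25}. For $P>2$ and parameters in general position, it predicts that $\FIM(\btheta)$ has rank $\min\{R\sum_pN_p-R(P-1),\ \prod_pN_p\}$. The CP Jacobian is known to fall short of this value in certain unbalanced formats \citep[Section~4]{abo09}, so the conjecture has exceptions.

For example, take size $2\times2\times4$ and $R=3$, where the predicted rank is $16$. Choose a nonzero $2\times2$ matrix $\mat{Z}$ and a nonzero $\vct{y}\in\mathbb R^4$ with $\ba_{1,r}^\top\mat{Z}\ba_{2,r}=0$ and $\vct{y}^\top\ba_{3,r}=0$ for $r=1,2,3$. Each choice solves three homogeneous linear equations in four unknowns. Every partial derivative of $\ten{M}$ is a rank one tensor that retains either the pair $\ba_{1,r},\ba_{2,r}$ or the factor $\ba_{3,r}$. It is therefore orthogonal to the nonzero tensor with entries $\mat{Z}(i_1,i_2)\,\vct{y}(i_3)$. Hence $\rank\FIM(\btheta)\le15$ for every $\btheta$.

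\section{Rank One PCP Fisher Information}\label{sec:rank1}

Now let $R=1$, so that $t_{1,\bi}=m_{\bi}$. Write $\ba_p$ for the single column of $\mat{A}_p$, and put $\lambda_p=\bone_{N_p}^\top\ba_p$, $\lambda=\prod_p\lambda_p$ and $\bx_p(u)=\sum_{\bi:\,i_p=u}x_{\bi}$.

\subsection{Rank one Fisher information matrix}

The summand in \eqref{eq:obs} is now $x_{\bi}$ when $k=l$ and $m_{\bi}$ when $k\ne l$. The summand in \eqref{eq:exp} is always $m_{\bi}$. Thus the diagonal blocks of $\FIM_{obs}(\btheta,\bx)$ and $\FIM(\btheta)$ are, respectively,
\[
\diag(\bx_k\oslash\ba_k^{*2})
\qquad\text{and}\qquad
\lambda\lambda_k^{-1}\diag(\ba_k)^{-1},
\]
and both matrices have off-diagonal blocks $\lambda(\lambda_k\lambda_l)^{-1}\bone_{N_k}\bone_{N_l}^\top$. This recovers Lemma~4 of \citet{llosa25}.

\subsection{Rank one identifiability}

Move the $P-1$ coordinates $\ba_2(1),\dots,\ba_P(1)$ to the end of $\btheta$. Let $d=\sum_pN_p-P+1$ be the number of other coordinates, and partition accordingly:
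\begin{equation}\label{eq:partition}
\FIM(\btheta)=\begin{bmatrix}\FIM_F&\FIM_{F,N}^\top\\ \FIM_{F,N}&\FIM_N\end{bmatrix},
\qquad \FIM_F\in\mathbb R^{d\times d}.
\end{equation}
The original proof of the next theorem inverts $\FIM_F$ by repeated Sherman--Morrison updates and evaluates a Schur complement. Corollary~\ref{cor:square} makes both calculations unnecessary.

\begin{theorem}[{\citealp[Theorem~4]{llosa25}}]\label{thm:rank1}
For $R=1$ and every positive $\btheta$:
\begin{enumerate}
\item $\FIM_F$ is nonsingular.
\item $\FIM(\btheta)$ is singular, of rank $d$.
\item The rows of $\begin{bmatrix}-\FIM_{F,N}\FIM_F^{-1}&\mat{I}_{P-1}\end{bmatrix}$ form a basis of the nullspace of $\FIM(\btheta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:square}, $\btheta*\bg$ is a null vector exactly when $\sum_p\mat{G}_p(i_p,1)=0$ for every $\bi$. Varying one index at a time shows that each $\mat{G}_p$ is constant. So, in the original order of the coordinates, the nullspace is
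\[
\Big\{\begin{bmatrix}c_1\ba_1^\top&\cdots&c_P\ba_P^\top\end{bmatrix}^\top:\ c_1+\dots+c_P=0\Big\}.
\]
It has dimension $P-1$, which proves the second claim. The moved coordinates $c_2\ba_2(1),\dots,c_P\ba_P(1)$ of a null vector can be prescribed freely, and they determine it.

If $\FIM_F\vct{z}=\vct{0}$, append $P-1$ zeros to $\vct{z}$. The quadratic form of \eqref{eq:partition} vanishes on the result, which is therefore a null vector whose moved coordinates are zero. Thus $\vct{z}=\vct{0}$, proving the first claim. Finally, prescribing unit vectors for the moved coordinates gives a basis of the nullspace as the rows of some $\begin{bmatrix}\mat{B}&\mat{I}_{P-1}\end{bmatrix}$. Multiplying by the first block column of \eqref{eq:partition} gives $\mat{B}\FIM_F+\FIM_{F,N}=\mat{0}$, which is the third claim.
\end{proof}

\section{Discussion}\label{sec:discussion}

The sum inside the logarithm in \eqref{eq:model} makes the likelihood hard to maximize, and the latent-variable formulation is useful for that purpose. The Fisher information can be found without it. Lemma~\ref{lem:entry} also explains the block structure. After its rows and columns are scaled by $\btheta$, the matrix $\FIM(\btheta)$ consists of the one-way and two-way marginal sums of the $R(R+1)/2$ tensors with entries $t_{r,\bi}t_{s,\bi}/m_{\bi}$. The sub-blocks with $k=l$ are diagonal because an index $i_k$ cannot take two values at once.

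The proof treats each cell separately. If only a fixed set of cells is observed, as in tensor completion, Lemma~\ref{lem:entry} holds with $S$ restricted to that set. We have not determined the rank of $\FIM(\btheta)$ in every format. By Corollary~\ref{cor:square}, that question concerns the CP parametrization alone and does not depend on the Poisson assumption.

\begin{thebibliography}{99}

\bibitem[Abo et~al.(2009)]{abo09}
H.~Abo, G.~Ottaviani, and C.~Peterson.
Induction for secant varieties of Segre varieties.
\emph{Transactions of the American Mathematical Society}, 361:767--792, 2009.

\bibitem[Baum and Eagon(1967)]{baum67}
L.~E. Baum and J.~A. Eagon.
An inequality with applications to statistical estimation for probabilistic functions of Markov processes and to a model for ecology.
\emph{Bulletin of the American Mathematical Society}, 73:360--363, 1967.

\bibitem[Chi and Kolda(2012)]{chi12}
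E.~C. Chi and T.~G. Kolda.
On tensors, sparsity, and nonnegative factorizations.
\emph{SIAM Journal on Matrix Analysis and Applications}, 33:1272--1299, 2012.

\bibitem[Goodman(1974)]{goodman74}
L.~A. Goodman.
Exploratory latent structure analysis using both identifiable and unidentifiable models.
\emph{Biometrika}, 61:215--231, 1974.

\bibitem[Hansen et~al.(2015)]{hansen15}
S.~Hansen, T.~Plantenga, and T.~G. Kolda.
Newton-based optimization for Kullback--Leibler nonnegative tensor factorizations.
\emph{Optimization Methods and Software}, 30:1002--1029, 2015.

\bibitem[Hong et~al.(2020)]{hong20}
D.~Hong, T.~G. Kolda, and J.~A. Duersch.
Generalized canonical polyadic tensor decomposition.
\emph{SIAM Review}, 62:133--163, 2020.

\bibitem[Llosa-Vite et~al.(2025)]{llosa25}
C.~Llosa-Vite, D.~M. Dunlavy, R.~B. Lehoucq, O.~L\'opez, and A.~Prasadan.
A latent-variable formulation of the Poisson canonical polyadic tensor model: Maximum likelihood estimation and Fisher information.
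arXiv:2511.05352, 2025.

\bibitem[L\'opez et~al.(2025)]{lopez25}
O.~L\'opez, A.~Prasadan, C.~Llosa-Vite, R.~B. Lehoucq, and D.~M. Dunlavy.
Near-efficient and non-asymptotic multiway inference.
arXiv:2511.05368, 2025.

\bibitem[McHugh(1956)]{mchugh56}
R.~B. McHugh.
Efficient estimation and local identification in latent class analysis.
\emph{Psychometrika}, 21:331--347, 1956.

\bibitem[Oakes(1999)]{oakes99}
D.~Oakes.
Direct calculation of the information matrix via the EM algorithm.
\emph{Journal of the Royal Statistical Society, Series B}, 61:479--482, 1999.

\bibitem[Phan et~al.(2013)]{phan13}
A.-H. Phan, P.~Tichavsk\'y, and A.~Cichocki.
Low complexity damped Gauss--Newton algorithms for CANDECOMP/PARAFAC.
\emph{SIAM Journal on Matrix Analysis and Applications}, 34:126--147, 2013.

\bibitem[Singh et~al.(2019)]{singh19}
N.~Singh, Z.~Zhang, X.~Wu, N.~Zhang, S.~Zhang, and E.~Solomonik.
Distributed-memory tensor completion for generalized loss functions in Python using new sparse tensor kernels.
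arXiv:1910.02371, first posted 2019.

\bibitem[Tuller et~al.(2026)]{tuller26}
D.~Tuller, G.~Ballard, H.~Al~Daas, and N.~I.~M. Gould.
Newton's method for CP decomposition.
arXiv:2611.21814, 2026.

\bibitem[Vandecappelle et~al.(2020)]{vandecappelle20}
M.~Vandecappelle, N.~Vervliet, and L.~De~Lathauwer.
A second-order method for fitting the canonical polyadic decomposition with non-least-squares cost.
\emph{IEEE Transactions on Signal Processing}, 68:4454--4465, 2020.

\end{thebibliography}

\end{document}
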